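# Indexed Rejection Sampling and the Cell-Probe Complexity of Minwise Hashing and Consistent Weighted Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast one can draw $K$ independent consistent samples from a vector with $f$ nonzeros and density $s$ when the random numbers may be preprocessed. Rejection sampling costs $K/s$. We compute exactly the same samples in expected time $O(f+K\log(2/s))$, using an index of $O((K/s)\log(2/s))$ words. We then prove a matching cell-probe lower bound, which allows unlimited preprocessing time and an arbitrary index of that size. For $f\ge K$, polynomial dimension and $1/s\ge(\ln K)^4$, the optimal time for getting all but a $\delta\le 1/4$ fraction of the samples right is
$$\Theta\Big(\min\{f,K/s\}+K\log\frac1{\max\{s,\delta\}}\Big).$$

## A Sparsity and the Cost of Exact Samples

Table 1 shows four binarized word-vectors from the study of Li, Li and Zhang [14]. Each has dimension $D=2^{16}$, a large number $f$ of nonzeros, and a small density $s=f/D$. Such data are costly for both classical methods of sampling with collision probability equal to the Jaccard similarity
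$$J(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)}.$$
Minwise hashing [3] and consistent weighted sampling (CWS) [11] take about $f$ steps per sample. The red-green (R-G) rejection algorithm [4, 12, 21] takes about $1/s$.

Table 1: Quantities that govern the cost per sample, computed from the counts in [14].

| Word | $f$ (CWS) | $1/s$ (R-G) | $1+\ln(1/s)$ (this paper) |
|---|---|---|---|
| PATIENT | 603 | 108.7 | 5.7 |
| HONG | 940 | 69.7 | 5.2 |
| REVIEW | 3197 | 20.5 | 4.0 |
| VISIT | 4619 | 14.2 | 3.7 |

The goal set in [14] is to obtain all $K$ samples for roughly the price of reading the vector. One permutation hashing with densification [15, 22], fast similarity sketching [7] and truncated rejection sampling [16] gain speed by giving up independence. Bin-wise CWS [14] gives up unbiasedness as well. The algorithms that keep independence [6, 8, 9, 24] take $O(f+K\log K)$ time at best.

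In applications, the random numbers are drawn once and then used for millions of vectors, so almost any preprocessing is affordable. This raises the question of whether a good arrangement of those numbers makes exact samples as cheap as densified ones.

In this paper, we show that preprocessing reduces the cost per sample to $O(\log(2/s))$, for general weighted data (Theorem 1). This improves the dependence on $1/s$ in R-G exponentially, and it beats the $K\log K$ term whenever $1/s=K^{o(1)}$. Our main result is that no index of comparable size does better (Theorems 2 and 4). Published lower bounds for minwise hashing concern family size [3], sketch size [18], or the degree of independence of the hash function [5]. We know of none for query time after preprocessing.

## B Indexed R-G: An Alternative to Densification

We first recall R-G. Each coordinate has a known upper bound, $0\le x_i\le m_i$, and the density of a nonzero vector $x$ is $s=\sum_ix_i/\sum_im_i$. A *dart* is a pair $(i,y)$, where $i$ is drawn with probability proportional to $m_i$ and the height $y$ is uniform on $[0,m_i)$. The dart is *green* for $x$ if $y<x_i$.

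For each $k\in[K]$ we fix a sequence of darts $d_{k,1},d_{k,2},\dots$, all mutually independent. Sample $k$ is the first green dart in sequence $k$. The first dart that is green for at least one of two vectors is green for both with probability $J$. Hence the samples are unbiased and independent. As usual, obtaining a dart and performing an arithmetic operation each take unit time.

Early darts are best located from the side of the nonzeros, since this skips the red ones. Doing so until every sequence has a green dart incurs the coupon collector's cost $K\log K$. But once only an $s$ fraction of the sequences remain empty, rejection finishes all of them in $O(K)$ steps. The empty sequences thus receive their true samples, and nothing has to be copied.

Let $N(s)$ be the least power of two with $sN(s)\ge1+\ln(1/s)$. Let $s_0$ be a lower bound on the densities of interest.

Algorithm 1: Indexed R-G

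```
Index:  for each power of two N <= N(s0) and each coordinate i,
        List[N,i] = the darts d(k,j) on coordinate i with j <= N,
                    sorted by height
Input:  x, with density s >= s0
N = least power of two with sN >= 1 + ln min(K, 1/s)
first[k] = infinity for all k
loop
    for each nonzero x_i do
        for each d(k,j) in List[N,i], while its height is < x_i, do
            first[k] = min(first[k], j)
    if every first[k] is finite, or N = N(s), then exit loop
    N = 2N
for each k with first[k] = infinity do
    first[k] = least j > N such that d(k,j) is green
Output: d(k, first[k]) for k = 1, ..., K
```

**Theorem 1.** *The index occupies $O((K/s_0)\log(2/s_0))$ words. For every vector with $f$ nonzeros and density $s\ge s_0$, Algorithm 1 returns the same $K$ samples as R-G, in expected time*
$$O\big(f+K\log(2\min\{K,1/s\})\big).$$

Christiani [6] mentions indexing the darts by coordinate. He replaces the index by hashing and continues from the side of the nonzeros until all samples are found. Storing the index lets us reach the same darts from both sides. A similar change of direction is used in breadth-first search [1].

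## C Lower Bounds with Arbitrary Preprocessing

For lower bounds it suffices to consider binary vectors, that is, sets $S\subseteq[D]$ of size $f$. We assume that $1/s=D/f$ is an integer. Sample $k$ is the first element $h_k(S)$ of $S$ in a random order $\pi_k$ of $[D]$, and the $K$ orders are independent. We allow three sources of orders.

- **(M1) Darts.** $\pi_k$ is the order of first appearance in a sequence of independent uniform darts $d_{k,j}\in[D]$. Any dart can be read with one probe.
- **(M2) Hash values.** $\pi_k$ sorts independent uniform values $U_{1k},\dots,U_{Dk}\in[0,1]$. Any value can be read with one probe.
- **(M3) Stored permutations.** Each $\pi_k$ has an arbitrary min-wise independent distribution [3], meaning that every element of every set is equally likely to come first. The orders are accessible only through the index.

We work in the cell-probe model [23]. The *index* consists of $\sigma K/s$ words of $w\ge\log_2D$ bits. It may be any function of all the randomness. The raw numbers in (M1) and (M2) do not count toward its size.

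The query algorithm knows $S$, may use coins, probes the index and the raw numbers adaptively, and outputs $K$ elements. Computation is free. We say that it has *cost* $T$ and *error* $\delta$ if, for every $S$ of size $f$, it makes at most $T$ probes and at most $\delta K$ mistakes in expectation.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds in each of (M1)–(M3). Let $f\ge K\ge3$ and $1/s\ge(\ln K)^4$, and put $\ell=\ln\min\{K,1/s,1/\delta\}$. Every algorithm with cost $T$ and error $\delta$ satisfies*
$$T+K\ \ge\ cK\min\left\{\frac{\ell\ln K}{w},\ \frac{\ln(1/s)}{\ln\big(2+\sigma/\ln(1/s)\big)}\right\}.$$

The cost of reading the input is a separate and easier matter.

**Theorem 3.** *Let $f\ge2$, $1/s\ge8$ and $\delta\le1/4$. Suppose that the orders are known for free, and that the input is available both as an array and as a sorted list of nonzeros. On some set of size $f$, an algorithm with error $\delta$ reads at least $\frac1{32}\min\{f,K/s\}$ input entries in expectation.*

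Together, these results determine the complexity.

**Theorem 4.** *Let $K\le f$, $D=K^{O(1)}$, $w=\Theta(\log D)$, $1/s\ge(\ln K)^4$ and $0\le\delta\le1/4$. Let the input be given as in Theorem 3, and allow an index of $C(K/s)\ln(1/s)$ words, where $C$ is any sufficiently large constant. In (M1), the optimal expected word-RAM time with error $\delta$ is*
$$\Theta\Big(\min\{f,K/s\}+K\log\frac1{\max\{s,\delta\}}\Big).$$
*The lower bound also holds in (M2) and (M3).*

For example, take $f=K$ and $D=K^2$. Exact samples then cost $\Theta(K\log K)$. Any linear-time rule for filling empty bins, with any index of the stated size, disagrees with the independent samples in a constant fraction of positions. By Theorem 2, exact samples in linear time would require an index that is larger by a factor $K^{\Omega(1)}$.

Theorem 2 also applies when the permutations are stored in full. Let $f=K$, $D\ge K^2$, $\delta=0$ and $w=\Theta(\log D)$. Allow $DK^{O(1)}$ words, which is enough for all the permutations, their inverses, and polynomially many further words per feature. Then $\sigma=K^{O(1)}$, and the time is
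$$\Omega\Big(K\min\Big\{\frac{\log^2K}{\log D},\ \frac{\log D}{\log K}\Big\}\Big).$$
This is $\Omega(K\sqrt{\log K})$ when $\log D=\Theta(\log^{3/2}K)$.

The proof of Theorem 2 uses the rectangle method [17], the batching of queries due to Pătraşcu and Thorup [20], and the accounting of cell sampling [13, 19]. The step particular to our problem is to decode the random orders from the *empty* bins. If element $i$ is early in $\pi_k$, then bin $k$ is never empty for a set containing $i$. We show that the probed cells resolve so many sets containing $i$ that nearly every other bin is often empty. This locates the orders in which $i$ is early, even when $i$ is not the sample there.

The lower bound has three limitations. Firstly, it does not cover $f<K$ or $1/s<(\ln K)^4$. In the latter range, Theorem 1 already gives $O(f+K\log\log K)$. Secondly, it weakens as the index grows, as is usual for cell sampling. Lastly, it concerns reproducing independent samples, and does not prevent dependent samples from estimating $J$ well.

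The three sources of orders enter the proofs only through the next lemma.

**Lemma 1.** *Let $0<p\le1/2$. In each of (M1)–(M3), we can define sets $P_1,\dots,P_K$ and a random variable $\Xi$ on an extended probability space so that:*

1. *$P_k$ is an initial segment of $\pi_k$.*
2. *The indicators $X_{ik}=1\{i\in P_k\}$ are i.i.d. Bernoulli$(p)$, and the array $X$ is independent of $\Xi$.*
3. *There is a table of $O(K+pDK)$ expected words with the following property. Given $\Xi$, and after $O(K)$ expected initial probes, each test "$i\in P_k$" and each probe to a raw number can be answered with $O(1)$ probes to the table.*

## D Proofs of Theorems

We use the static dictionary of [10], which stores $m$ keys of $O(1)$ words in $O(m+1)$ words and answers lookups with $O(1)$ probes. Entropies are in nats.

### D.1 Proof of Theorem 1

*Proof.* The lists contain at most $2KN(s_0)$ darts in total, and a dictionary locates the non-empty lists. This gives the size. Since $N(s)\le N(s_0)$, every depth that is needed has been indexed. A scan at depth $N$ finds all green darts with $j\le N$, and the last step continues from $N+1$. Hence the output is that of R-G.

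**Scans.** Let $\lambda=1+\ln\min\{K,1/s\}$. The initial depth $N_0$ satisfies $\lambda\le sN_0\le2\lambda$. The scan at depth $2^rN_0$ costs $O(f+K+Y_r)$, where $Y_r\sim\mathrm{Bin}(2^rN_0K,s)$. The root mean square of this cost is $O(f+2^rK\lambda)$.

A scan with $r\ge1$ occurs only if $K<1/s$ and some sequence is empty at the previous depth. In that case $\lambda=1+\ln K$, so the scan has probability at most $K\exp(-2^{r-1}\lambda)\le\exp(-2^{r-1})$. By Cauchy–Schwarz, the expected cost of all scans is
$$O(f+K\lambda)+\sum_{r\ge1}O(f+2^rK\lambda)\exp(-2^{r-2})=O(f+K\lambda).$$

**Rejection.** A hash table of the nonzeros, built in expected time $O(f)$, lets us test a dart in constant time. A sequence reaches the last step with probability $(1-s)^{N(s)}\le s$. Its later darts are independent of this event, so it then needs $1/s$ tests on average. The total is $O(K)$. □

### D.2 Proof of Lemma 1

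*Proof.* In each case the table includes a dictionary of the pairs $(i,k)$ with $X_{ik}=1$, which answers the membership tests.

**(M1).** Take two independent arrays of darts $d'$ and $d''$. Take independent Poisson variables $N_k$ with mean $-D\ln(1-p)\le2pD$. Put $d_{k,j}=d'_{k,j}$ for $j\le N_k$, and $d_{k,j}=d''_{k,j}$ otherwise. Then $d$ has the required distribution.

Let $P_k=\{d_{k,j}:j\le N_k\}$ and $\Xi=d''$. Property 2 follows from Poisson splitting. The table stores $d_{k,j}$ at address $(k,j)$ for each $j\le N_k$. It also stores each $N_k$ in a self-delimiting code of $O(1)$ expected words. The initial probes read these $K$ numbers.

**(M2).** Let $\Xi=(V_{ik})$ be i.i.d. uniform on $[0,1]$ and independent of a Bernoulli$(p)$ array $X$. Put $U_{ik}=pV_{ik}$ if $X_{ik}=1$, and $U_{ik}=p+(1-p)V_{ik}$ otherwise. The $U_{ik}$ are i.i.d. uniform, and each can be computed from $\Xi$ and one membership test.

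**(M3).** For $i\notin A$, the probability that $i$ precedes all of $A$ is $1/(|A|+1)$. By inclusion-exclusion, these numbers determine the probability that the set of elements after $i$ is exactly $A$. That probability is therefore the same as for a uniform permutation. It follows, as in [3], that the first $N$ elements form a uniform $N$-subset for every $N$. Let $P_k$ consist of the first $N_k$ elements, where the $N_k\sim\mathrm{Bin}(D,p)$ are drawn independently, and let $\Xi$ be constant. □

### D.3 Proof of Theorem 2

We need the variational inequality for relative entropy; see [2, Chapter 4].

**Lemma 2.** *For probability measures $\nu,\mu$ and a bounded function $F$,*
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^F.$$

*Proof of Theorem 2.* If $\ell$ is bounded by a constant or $w>\ln^2K$, the first term in the minimum is $O(1)$ and there is nothing to prove. We therefore assume that $w\le\ln^2K$ and that $\ell$ exceeds a large absolute constant. Then $K$ and $n=1/s$ are large as well. Set
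$$L=\frac{\ell}{16},\qquad p=\frac Lf,\qquad\rho=(1-p)^f\ge e^{-\ell/8},\qquad z=\Big\lceil\frac{\ln n}{\rho}\Big\rceil.$$
We have $z\le2e^{\ell/8}\ln n$, $\ln K\le n^{1/4}$, $\ln n\le\ln D\le\ln^2K$ and $\delta\le e^{-\ell}$. Hence
$$z\ln K\le\sqrt n,\qquad 2z\le\sqrt K,\qquad De^{-\sqrt n}\le1,\qquad\sqrt\delta\le\rho/128.\tag{1}$$

Apply Lemma 1 with this $p$, and include the algorithm's coins in $\Xi$. The expected number of ones in $X$ is $pDK=nKL$.

**Reporting the empty bins.** Call bin $k$ *empty* for $S$ if $S\cap P_k=\emptyset$, and let $R(S)$ be the set of empty bins. Append the table of Lemma 1 to the index, and call the result the *memory*. Modify the algorithm so that it simulates its raw probes using this table. At the end, it tests each output and reports
$$\hat R(S)=\{k:\text{ the $k$-th output is not in }S\cap P_k\}.$$
Then $R(S)\subseteq\hat R(S)$ always. If $k\notin R(S)$, then $h_k(S)\in S\cap P_k$, because $P_k$ is an initial segment. So every $k\in\hat R(S)\setminus R(S)$ is a mistake of the original algorithm.

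Given $\Xi$, the modified algorithm is deterministic and probes only the memory. It makes at most $T'=O(T+K)$ expected probes. The memory has at most $\sigma'nK$ expected cells, where $\sigma'=\sigma+O(L)$.

Put $q=\min\{1/2,\ \ln n/(3200\sigma')\}$. Since $L\le\ln n$, we have $\ln(1/q)=O(\ln(2+\sigma/\ln n))$. The theorem therefore holds, through its second term, unless
$$T'\ln(1/q)\le\frac{K\ln n}{800}.\tag{2}$$
We assume (2) and prove that $T'w=\Omega(K\ell\ln K)$.

**A batch of queries.** Let $W$ denote all the randomness introduced so far. It determines $X$, $\Xi$ and the memory. Independently of $W$, choose a uniform ordered partition of $[D]$ into sets $S_1,\dots,S_n$ of size $f$. Let $g_i\in[n]$ be the label of the part containing $i$, and let $g=(g_i)_i$.

Run all $n$ queries. Write $R_t=R(S_t)$, $\hat R_t=\hat R(S_t)$ and $R=(R_t)_t$. Let $\mathcal C$ be the set of probed cells, and let $\Pi$ be this set together with its contents. Note that $\Pi$ does not record which query probed a cell.

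The event $\{\Pi=u\}$ is the intersection of two events:

- the memory agrees with $u$;
- the $n$ queries, when run on the partial memory $u$, probe exactly its cells.

The first depends only on $W$, and the second only on $(\Xi,g)$. Thus, given $(W,\Pi)$, the partition is uniform on a family determined by $(\Xi,\Pi)$. Each $\hat R_t$ is determined by $(\Xi,\Pi,g)$. Consequently the *score*
$$\varphi_{ik}=P\big(k\in\hat R_{g_i}\mid W,\Pi\big)$$
is a function of $(\Xi,\Pi)$ alone.

Define the candidate list $Z_i=\{k:\varphi_{ik}<\rho/16\}$. Call row $i$ *long* if $|Z_i|\ge2z$, and put
$$Z=\{(i,k):\ i\text{ is not long},\ k\in Z_i\}.$$
Then $Z$ is determined by $(\Xi,\Pi)$, and $|Z|\le2zD$. We will show that $Z$ contains at least half of the ones of $X$ on average.

**Most ones have low scores.** Since $W$ determines $X$,
$$\mathbb E\sum_{i,k}X_{ik}\varphi_{ik}=\mathbb E\sum_{t,k}|S_t\cap P_k|\,1\{k\in\hat R_t\}.$$
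Each nonzero term on the right corresponds to a mistake, and there are at most $\delta nK$ mistakes in expectation. Also $\mathbb E|S_t\cap P_k|^2\le L^2+L\le4L^2$. By Cauchy–Schwarz, the right side is at most $2nKL\sqrt\delta$. Using (1), we get
$$\mathbb E\sum_i\sum_{k\notin Z_i}X_{ik}\le\frac{32\sqrt\delta}{\rho}\,nKL\le\frac{nKL}{4}.\tag{3}$$

**Most labels remain uncertain.** Let $\nu_i$ be the law of $g_i$ given $(W,\Pi,R)$. Let $\Delta_i=\ln n-H(\nu_i)$ be its relative entropy with respect to the uniform law. Subadditivity of entropy and the independence of $g$ and $W$ give
$$\mathbb E\sum_i\Delta_i\le D\ln n-H(g\mid W,\Pi,R)\le\big(D\ln n-H(g)\big)+H(R)+H(\mathcal C\mid W).$$
Here we used that $W$ and $\mathcal C$ determine $\Pi$. We bound the three terms in turn.

The number of balanced partitions is the largest of the $\binom{D+n-1}{n-1}$ multinomial coefficients that sum to $n^D$. Hence $D\ln n-H(g)\le n\ln(e(f+1))\le nK$, as $\ln f\le\ln^2K$.

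Next, $R$ consists of $nK$ bits, so $H(R)\le nK$.

Finally, compare the law of $\mathcal C$ given $W$ with the law that includes each memory cell independently with probability $q$. Entropy is at most cross-entropy, and $-\ln(1-q)\le2q$. Therefore
$$H(\mathcal C\mid W)\le nT'\ln(1/q)+2q\sigma'nK.$$
By (2) and the choice of $q$, we obtain
$$\mathbb E\sum_i\Delta_i\le nK\Big(2+\frac{\ln n}{800}+\frac{\ln n}{1600}\Big)\le\frac{nK\ln n}{400}.\tag{4}$$

**The empty bins are spread out.** Given $g$, the indicators $1\{k\in R_t\}$ depend on disjoint sets of entries of $X$. They are thus i.i.d. Bernoulli$(\rho)$.

Fix $Q\subseteq[K]$ with $|Q|=z$. The variables $Y_t=\exp(-|Q\cap R_t|)$ are independent, lie in $[0,1]$, and have mean at most $e^{-\rho z/2}\le n^{-1/2}$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(\sum_tY_t)\le e^{2\sqrt n}$. Hence $P(\sum_tY_t>4\sqrt n)\le e^{-2\sqrt n}$.

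By (1), there are at most $K^z\le e^{\sqrt n}$ choices of $Q$. So, except with probability $e^{-\sqrt n}\le1/D$,
$$\frac1n\sum_te^{-|Q\cap R_t|}\le\frac4{\sqrt n}\qquad\text{for all }Q\text{ with }|Q|=z.\tag{5}$$

Let $r_{ik}=\nu_i(\{t:k\in R_t\})$. Let $B_i$ be the event that at least $z$ bins $k$ have $r_{ik}<\rho/4$. Suppose that $B_i$ and (5) both hold, and let $Q$ consist of $z$ such bins. Then
$$\mathbb E_{t\sim\nu_i}|Q\cap R_t|\le\frac{\rho z}{4}\le\frac{\ln n+1}{4}.$$
Lemma 2, with $\mu$ uniform on $[n]$ and $F(t)=-|Q\cap R_t|$, now yields
$$\Delta_i\ge\ln\frac{\sqrt n}{4}-\frac{\ln n+1}{4}\ge\frac{\ln n}{8}.$$
By Markov's inequality and (4),
$$\sum_iP(B_i)\le1+\frac{nK}{50}.\tag{6}$$

**Few ones lie in long rows.** Because $R_t\subseteq\hat R_t$, we have $\mathbb E[r_{ik}\mid W,\Pi]\le\varphi_{ik}$. Every $k\in Z_i$ therefore satisfies
$$P(r_{ik}\ge\rho/4\mid W,\Pi)\le1/4.$$
By Markov's inequality again, with conditional probability at least $1/2$, at least half of the bins in $Z_i$ have $r_{ik}<\rho/4$. A long row thus has $P(B_i\mid W,\Pi)\ge1/2$. By (6), the expected number of long rows is at most $2+nK/25\le nK/20$.

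Let $A_i=\sum_kX_{ik}$. Since $f\ge K$, we have $Kp\le L$. Chebyshev's inequality gives
$$\mathbb E\big[A_i1\{A_i>3L\}\big]=Kp\cdot P\big(1+\mathrm{Bin}(K-1,p)>3L\big)\le Kp\,\frac{L}{(2L-1)^2}\le\frac{Kp}{L}.$$
Therefore
$$\mathbb E\sum_{i\text{ long}}A_i\le3L\cdot\frac{nK}{20}+nK\le\frac{nKL}{4}.\tag{7}$$
Subtracting (3) and (7) from the expected total $nKL$, we conclude that
$$\mathbb E\sum_{(i,k)\in Z}X_{ik}\ge\frac{nKL}{2}.\tag{8}$$

**Counting information.** Given $(g,\Xi)$, the words returned by successive probes form a prefix-free code for $\Pi$. The variables $X$, $\Xi$ and $g$ are independent. Hence
$$I(X;\Xi,\Pi)\le I(X;\Pi\mid g,\Xi)\le H(\Pi\mid g,\Xi)\le nT'w.\tag{9}$$

Let $\beta=\ln(K/(2z))$, which is at least $\frac12\ln K$ by (1). Put $F=\beta\sum_{(i,k)\in Z}X_{ik}$. Under the product of the laws of $X$ and $(\Xi,\Pi)$,
$$\ln\mathbb Ee^F\le2zD\cdot pe^\beta=nKL.$$
Apply Lemma 2 with $\nu$ the joint law and $\mu$ this product law. By (8) and (9),
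$$\frac{\beta\,nKL}{2}\le nT'w+nKL.$$
Thus $T'w\ge KL(\beta/2-1)\ge K\ell\ln K/128$. Since $T'=O(T+K)$, the theorem follows. □

### D.4 Proof of Theorem 3

*Proof.* Apply Lemma 1 with $p=1/f$, and put $n=1/s$. Split $[D]$ into $f$ consecutive blocks of size $n$. Form $S$ by choosing a uniform element $i_b$ from each block $b$, independently of everything else. Each entry of the array or of the sorted list depends on a single $i_b$. We say that reading the entry *opens* block $b$, and we then reveal $i_b$. Let $T_0$ be the expected number of opened blocks.

Each $P_k$ meets $S$ with probability at least $1-1/e$. So the expected number of $k$ whose output lies in $S\cap P_k$ is at least $(1-1/e-\delta)K$. An output in an unopened block belongs to $S$ with probability $1/n\le1/8$. Outputs in opened blocks must therefore contribute at least $(1-1/e-1/4-1/8)K\ge K/4$.

Condition on the orders, the array $X$ and the coins. Whether block $b$ is opened does not depend on $i_b$. If it is opened, it contributes at most $\#\{k:i_b\in P_k\}$, whose conditional mean is
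$$\omega_b=\frac1n\sum_{i\in\text{block }b}\ \sum_kX_{ik}.$$
Unconditionally $n\omega_b\sim\mathrm{Bin}(nK,1/f)$, so $\sum_b\mathbb E\omega_b^2\le K^2/f+K/n$. By Cauchy–Schwarz,
$$\frac K4\le\mathbb E\sum_{b\text{ opened}}\omega_b\le\sqrt{T_0\Big(\frac{K^2}{f}+\frac Kn\Big)}.$$
This gives $T_0\ge\min\{f,nK\}/32$. □

### D.5 Proof of Theorem 4

*Proof.* **Lower bound.** The running time is at least the number of probes, at least the number of input entries read, and at least $K$. We have $\sigma=O(\ln(1/s))$ and $w=\Theta(\log K)$. Since $1/s\le K^{O(1)}$, we also have $\ell=\Theta(\log(1/\max\{s,\delta\}))$. Theorems 2 and 3 then give the two terms.

**Upper bound.** If $\delta\le s$, use Theorem 1. If $\delta>s$, perform a single scan at the least power of two $N$ with $sN\ge\ln(1/\delta)$, and fill the empty sequences arbitrarily. This has error at most $(1-s)^N\le\delta$ and takes expected time $O(f+K\log(1/\delta))$.

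When $K/s<f$, run plain R-G on the array instead. It is exact and takes expected time $O(K/s)$. □
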